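# A Short Proof of Volle's Formula for the Subdifferential of an Upper Envelope of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volle's formula describes the subdifferential of an upper envelope of proper convex functions at a point where the envelope is finite and continuous. We prove it in any locally convex space from the existence of subgradients, the separation theorem, and the identity $\ell(0)=2\ell(u)-\ell(2u)$ for affine functions. Under the usual hypothesis on lower semicontinuous hulls, the same idea gives the formula of Hantoute, López and Zălinescu, which needs no continuity. We end with two finite-dimensional applications, one of which corrects a formula for the deconvolution.

**Key words:** Upper envelope, approximate subdifferential, affine minorant, support function, deconvolution.

## 0. Introduction

An upper envelope of convex functions,
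$$f=\sup_{\alpha\in A}f_\alpha ,$$
need not coincide with any $f_\alpha$ at a given point $x$. A description of $\partial f(x)$ must therefore involve the almost active indices,
$$A_\eta=\{\alpha\in A: f_\alpha(x)\ge f(x)-\eta\}.$$
When the $f_\alpha$ are proper and convex on $\mathbb R^n$, and $f$ is finite and continuous at $x$, Theorem 2.3 of Volle [13] asserts that
$$\partial f(x)=\bigcap_{\eta>0}\overline{\operatorname{co}}\bigcup_{\alpha\in A_\eta}\partial_\eta f_\alpha(x). \tag{1}$$
Our purpose is to give a simpler proof of this theorem.

Formula (1) was first obtained in [12] from Valadier's theorem [11]. The proof in [13] passes to conjugate functions and uses a calculus of approximate minima. It rests on a theorem of Benoist and Hiriart-Urruty [1] about the minimizers of a closed convex hull. Continuity was later dispensed with by Hantoute and López [4] and by Hantoute, López and Zălinescu [5]; see also [6], [7], [8]. Pérez-Aros [9] approaches such formulas by representing $f^*$ as the closed convex hull of $\inf_\alpha f_\alpha^*$, while [2] and [3] take the formula of [5] as their starting point.

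The proof in Section 1.1 uses no conjugate, directional derivative, compactness argument or bound on subgradients. Nor does it use any earlier rule for a supremum, even a finite one. It shows that, near $x$, the increment of $f$ is majorized by the support function of the union in (1).

Some of its ingredients are borrowed. The easy inclusion is proved as in [13]. Linearizing the $f_\alpha$ is the approach of [4]. Comparing values at three collinear points, to see that an index almost active near $x$ is almost active at $x$, is a classical device associated with Valadier's theorem (see [14] for an exposition of that theorem). The simplification comes from making this comparison on an *affine minorant* of $f_\alpha$. A single inequality then shows both that $\alpha\in A_\eta$ and that the slope of the minorant lies in $\partial_\eta f_\alpha(x)$. We do not know of this argument in the literature, although we have not made a detailed comparison with the proofs in [4]–[8].

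Throughout, $X$ is a real Hausdorff locally convex space, for instance $\mathbb R^n$, and $W$ is its dual with the weak\* topology. If $\varphi:X\to\overline{\mathbb R}$ is finite at $x$, then
$$\partial_\eta\varphi(x)=\{w\in W:\ \varphi(z)\ge\varphi(x)+\langle z-x,w\rangle-\eta\ \text{ for all } z\in X\}.$$
This set is closed and convex, and $\partial\varphi(x)=\partial_0\varphi(x)=\bigcap_{\eta>0}\partial_\eta\varphi(x)$. It is taken to be empty when $\varphi(x)$ is infinite. The proof of (1) requires two basic forms of the Hahn–Banach theorem ([10] Thms 23.4 and 13.1 for $\mathbb R^n$; [15] in general).

**(F1)** A proper convex function which is majorized on a neighbourhood of $u$ has a subgradient at $u$. Equivalently, it has a continuous affine minorant which agrees with it at $u$.

**(F2)** If $S\subset W$, $v\in W$, and $\langle u,v\rangle\le\sup_{w\in S}\langle u,w\rangle$ for all $u\in X$, then $v\in\overline{\operatorname{co}}\,S$.

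The value $f(x)$ will always be finite. For $\eta\ge0$ we write
$$S_\eta=\bigcup_{\alpha\in A_\eta}\partial_\eta f_\alpha(x),\qquad \sigma_\eta(u)=\sup_{w\in S_\eta}\langle u,w\rangle .$$
Replacing each $f_\alpha$ by $f_\alpha(x+\cdot)-f(x)$ does not affect $A_\eta$, $S_\eta$ or the subdifferential to be computed. In proofs we may thus assume
$$x=0,\qquad f(0)=0. \tag{2}$$
The following observations come straight from the definitions.

**PROPOSITION 0.1.** *Let $f_\alpha:X\to\overline{\mathbb R}$ be any functions satisfying (2), and let $\eta\ge0$.*

(a) *$S_\eta\subset\partial_{2\eta}f(0)$; that is, $\sigma_\eta\le f+2\eta$.*

(b) *If $\ell=\langle\cdot,w\rangle+\ell(0)$ minorizes $f_\alpha$ and $\ell(0)\ge-\eta$, then $\alpha\in A_\eta$, $w\in\partial_\eta f_\alpha(0)$, and $\ell\le\langle\cdot,w\rangle\le\sigma_\eta$.*

*Proof.* (a) If $\alpha\in A_\eta$ and $w\in\partial_\eta f_\alpha(0)$, then $f\ge f_\alpha\ge f_\alpha(0)+\langle\cdot,w\rangle-\eta\ge\langle\cdot,w\rangle-2\eta$.

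(b) We have $-\eta\le\ell(0)\le f_\alpha(0)\le0$. This gives $\alpha\in A_\eta$, $\ell\le\langle\cdot,w\rangle$, and $f_\alpha-f_\alpha(0)\ge\ell\ge\langle\cdot,w\rangle-\eta$. ∎

## 1. The Upper Envelope via Affine Minorants

### 1.1. AT A POINT OF CONTINUITY

Let the $f_\alpha$ be proper and convex, let $f$ be finite and continuous at $x$, and assume (2). Fix $\eta>0$ and choose an open convex symmetric neighbourhood $V$ of $0$ such that $|f|<\eta/3$ on $2V$, hence also on $V$. We claim that
$$f\le\sigma_\eta\quad\text{on } V. \tag{3}$$

Let $u\in V$. Since $f(u)>-\eta/3$, the value $f(u)$ is the supremum of those $f_\alpha(u)$ which exceed $-\eta/3$. Take such an $\alpha$. As $f_\alpha\le\eta/3$ on $V$, (F1) provides a continuous affine function $\ell\le f_\alpha$ with $\ell(u)=f_\alpha(u)$. Then
$$\ell(0)=2\ell(u)-\ell(2u)\ \ge\ 2f_\alpha(u)-f(2u)\ >\ -\eta . \tag{4}$$
By Proposition 0.1(b), $f_\alpha(u)=\ell(u)\le\sigma_\eta(u)$. Taking the supremum over these $\alpha$ proves (3).

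Now let $v\in\partial f(0)$. Then $\langle\cdot,v\rangle\le f\le\sigma_\eta$ on $V$, so $\langle\cdot,v\rangle\le\sigma_\eta$ on $X$ by positive homogeneity. By (F2) and Proposition 0.1(a),
$$\partial f(0)\subset\overline{\operatorname{co}}\,S_\eta\subset\partial_{2\eta}f(0).$$
Intersecting over $\eta>0$ completes the proof of Volle's theorem:

**THEOREM 1.1.** *Let $(f_\alpha)_{\alpha\in A}$ be any family of proper convex functions on $X$ whose upper envelope $f$ is finite and continuous at $x$. Then*
$$\partial f(x)=\bigcap_{\eta>0}\overline{\operatorname{co}}\bigcup_{\alpha\in A_\eta}\partial_\eta f_\alpha(x).$$

REMARK. For $X=\mathbb R^n$ this is exactly [13] Theorem 2.3. The index set is arbitrary, and the $f_\alpha$ need not be lower semicontinuous (l.s.c.). The proof ends here; the rest of the paper gives further uses of it.

The slopes used above are exact subgradients at points near $x$. The argument therefore also proves Valadier's formula [11].

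**COROLLARY 1.2.** *Under the hypotheses of Theorem 1.1,*
$$\partial f(x)=\bigcap_{\eta>0,\ U}\overline{\operatorname{co}}\,T(\eta,U),\qquad T(\eta,U)=\bigcup_{\alpha\in A_\eta,\ u\in U}\partial f_\alpha(x+u),$$
*where $U$ runs over the neighbourhoods of $0$.*

*Proof.* Assume (2). Given $\eta$ and $U$, choose $V\subset U$ as above. By Proposition 0.1(b), the slope $w$ of the function $\ell$ in (4) belongs to $T(\eta,V)$ and satisfies $f_\alpha(u)\le\langle u,w\rangle$. So (3) holds with the support function of $T(\eta,V)$ in place of $\sigma_\eta$. As before, it follows that $\partial f(0)\subset\overline{\operatorname{co}}\,T(\eta,U)$.

Conversely, let $\alpha\in A_\eta$, $u\in V$ and $w\in\partial f_\alpha(u)$. Convexity gives $f_\alpha(u)\ge2f_\alpha(0)-f(-u)\ge-7\eta/3$. The minorant $\ell=f_\alpha(u)+\langle\cdot-u,w\rangle$ of $f$ thus satisfies $\ell(0)\ge2f_\alpha(u)-f(2u)\ge-5\eta$. Hence $\overline{\operatorname{co}}\,T(\eta,V)\subset\partial_{5\eta}f(0)$, and we intersect over $\eta>0$. ∎

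### 1.2. WITHOUT CONTINUITY

We now apply the method to the formula of [5] Theorem 4. Write $\overline\varphi$ for the l.s.c. hull of $\varphi$, $\operatorname{dom}\varphi=\{\varphi<+\infty\}$, and
$$N(D,x)=\{w\in W:\langle z-x,w\rangle\le0\ \text{ for all } z\in D\}.$$
In place of (F1) we use another standard fact ([15] Chapter 2).

**(F3)** If $\varphi:X\to\overline{\mathbb R}$ is convex and $\overline\varphi(u)$ is finite, then $\overline\varphi(u)$ is the supremum of $\ell(u)$ over the continuous affine minorants $\ell$ of $\varphi$.

**THEOREM 1.3.** *Let the functions $f_\alpha:X\to\overline{\mathbb R}$ be convex, let their upper envelope $f$ be finite at $x$, and suppose that $\overline f=\sup_\alpha\overline{f_\alpha}$ on $\operatorname{dom}f$. Then*
$$\partial f(x)=\bigcap_{\eta>0,\ L}\overline{\operatorname{co}}\,\bigl(S_\eta+N(L\cap\operatorname{dom}f,x)\bigr),$$
*where $L$ runs over the finite-dimensional subspaces of $X$ containing $x$.*

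*Proof.* Assume (2); the translation leaves each $L$ unchanged. Let $w$ belong to the right-hand side and let $z\in\operatorname{dom}f$. Choosing $L\ni z$, we get $\langle z,w\rangle\le f(z)+2\eta$ for all $\eta>0$ from Proposition 0.1(a). Thus $w\in\partial f(0)$.

Conversely, fix $v\in\partial f(0)$ and $\eta>0$. We first show that
$$\langle z,v\rangle\le\sigma_\eta(z)\quad\text{for all } z\in\operatorname{dom}f. \tag{5}$$
Take a real number $r<\langle z,v\rangle$, and then $t\in\,]0,1[$ so small that $t(r-f(z))\ge-(1-t)\eta$. We have $tz\in\operatorname{dom}f$ and $\overline f(tz)\ge\langle tz,v\rangle>tr$. By hypothesis, $tr<\overline{f_\alpha}(tz)<+\infty$ for some $\alpha$. By (F3), $f_\alpha$ has a continuous affine minorant $\ell$ with $\ell(tz)>tr$. The counterpart of (4) is
$$(1-t)\ell(0)=\ell(tz)-t\ell(z)>t(r-f(z))\ge-(1-t)\eta .$$
Proposition 0.1(b) gives $tr<\ell(tz)\le t\sigma_\eta(z)$, and (5) follows. In particular $S_\eta\neq\emptyset$.

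Now fix $L$. Let $C$ be the convex cone generated by $L\cap\operatorname{dom}f$, so that $N=N(L\cap\operatorname{dom}f,0)$ is its polar cone. By separation, the support function of $S_\eta+N$ equals $\sigma_\eta$ on $\overline C$ and $+\infty$ elsewhere. Inequality (5) holds on $C$ by homogeneity. In view of (F2), it remains to extend it to $\overline C$.

Let $d\in\overline C$, and let $e$ be a relative interior point of the finite-dimensional convex set $C$. For $0<s<1$ the point $(1-s)d+se$ lies in $C$ ([10] Thms 6.1 and 6.2). By convexity of $\sigma_\eta$,
$$\langle(1-s)d+se,v\rangle\le(1-s)\sigma_\eta(d)+s\,\sigma_\eta(e).$$
Proposition 0.1(a) shows that $\sigma_\eta(e)$ is finite. Letting $s\to0$ gives $\langle d,v\rangle\le\sigma_\eta(d)$. ∎

REMARK. The hypothesis on the hulls is automatic when the $f_\alpha$ are l.s.c. In [5] it is imposed on all of $X$. Its sufficiency on $\operatorname{dom}f$ is also known; see [9] Remark 3.1 for the history.

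## 2. Applications in Finite Dimension

In this section $X=\mathbb R^n$ and the hypotheses of Theorem 1.1 are in force. Conjugates $\varphi^*(w)=\sup_z\{\langle z,w\rangle-\varphi(z)\}$ now enter, through the nonnegative function
$$\psi(w)=\inf_{\alpha\in A}f_\alpha^*(w)-\langle x,w\rangle+f(x).$$
Under (2), $f_\alpha^*(w)\le\eta$ means that $\langle\cdot,w\rangle-\eta\le f_\alpha$. Proposition 0.1(b) and the proof of Proposition 0.1(a) therefore give
$$\{\psi<\eta\}\subset S_\eta\subset\{\psi\le2\eta\}\qquad(\eta>0). \tag{6}$$

### 2.1. REMOVING THE CLOSURE

We recover the companion of (1), namely [13] Theorem 2.4.

**COROLLARY 2.1.** *In the setting of Theorem 1.1, suppose that $X=\mathbb R^n$ and that $\inf_\alpha f_\alpha^*$ is l.s.c. Then*
$$\partial f(x)=\bigcap_{\eta>0}\operatorname{co}S_\eta .$$
*If also $\inf_\alpha f_\alpha^*(w)$ is attained for each $w\in\partial f(x)$, then*
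$$\partial f(x)=\operatorname{co}\bigcup_{\alpha\in A_0}\partial f_\alpha(x).$$

*Proof.* Assume (2). The closed set $K_\eta=\{\psi\le\eta\}$ lies in $\partial_\eta f(0)$, because $f^*\le\psi$. The latter set is bounded, since $f$ is majorized near $0$. So $K_\eta$ and its convex hull are compact. By (6),
$$\overline{\operatorname{co}}\,S_\eta\subset\operatorname{co}K_{2\eta}\subset\operatorname{co}S_{3\eta},$$
and Theorem 1.1 gives the first formula.

By Carathéodory's theorem, each $v\in\partial f(0)$ is then a convex combination of $n+1$ points of $K_{1/k}$, for every $k\ge1$. Passing to a subsequence along which the points and weights converge, we find $v\in\operatorname{co}K_0$. If $w\in K_0\subset\partial f(0)$, attainment gives $f_\beta^*(w)\le0$ for some $\beta$, so $w\in S_0$ by Proposition 0.1(b). Thus $\partial f(0)\subset\operatorname{co}S_0$. Proposition 0.1(a) gives the reverse inclusion. ∎

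### 2.2. THE CASE OF A DECONVOLUTION

The deconvolution of two proper functions $p$ and $q$ is the upper envelope
$$p\boxminus q=\sup_{y\in\operatorname{dom}q}\{p(\cdot+y)-q(y)\}.$$

**COROLLARY 2.2.** *Let $p,q$ be proper l.s.c. convex functions on $\mathbb R^n$ such that $f=p\boxminus q$ is finite and continuous at $x$. Then, for each $u\in\operatorname{dom}q$,*
$$\partial f(x)=\bigcap_{\eta>0}\overline{\operatorname{co}}\,E_\eta,\qquad E_\eta=\bigcup_{r>0}\bigl(\partial_rp(x+u)\setminus\partial_sq(u)\bigr),$$
*where $s=r-\eta+f(x)-p(x+u)+q(u)$.*

*Proof.* The value $p(x+u)$ is finite because $f(x)$ is. The conjugate of $p(\cdot+y)-q(y)$ is $p^*-\langle y,\cdot\rangle+q(y)$. Hence $\psi=p^*-q^*-\langle x,\cdot\rangle+f(x)$ on $\operatorname{dom}p^*$, and $\psi=+\infty$ elsewhere. Since $\psi\ge0$, the function $q^*$ is finite on $\operatorname{dom}p^*$.

We have $E_\eta\subset\operatorname{dom}p^*$. For $w\in\operatorname{dom}p^*$, put $m=p^*(w)+p(x+u)-\langle x+u,w\rangle\ge0$. The conditions $w\in\partial_rp(x+u)$ and $w\notin\partial_sq(u)$ read
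$$m\le r<m+\eta-\psi(w).$$
Some $r>0$ satisfies them exactly when $\psi(w)<\eta$. Thus $E_\eta=\{\psi<\eta\}$, and we conclude by (6) and Theorem 1.1. ∎

REMARK. Theorem 2.9 of [13] states this formula with $\operatorname{co}$ in place of $\overline{\operatorname{co}}$. Its proof tacitly requires $p^*-q^*$ to be l.s.c., and in general the closure cannot be omitted. To see this, consider in $\mathbb R^2$ the sets
$$K=\{(a,b):a^2\le b\le1\},\qquad P=\{(y_1,y_2):y_1^2+4y_2\le0\}.$$
Let $p$ be the support function of $K$, and let $q$ be $0$ on $P$ and $+\infty$ elsewhere. Then $q^*(a,b)=a^2/b$ for $b>0$, and $q^*(0,0)=0$. So $q^*\le1$ on $K$, with equality on $\{(a,a^2):0<|a|\le1\}$, a set whose closed convex hull is $K$. Consequently
$$f(z)=\sup_{w\in K}\{\langle z,w\rangle+q^*(w)\}=p(z)+1 .$$
This function is finite and continuous, and $\partial f(0)=K$ contains the origin.

Take $x=u=0$ and $\eta=1$, so that $s=r$. For all $r>0$ we have $\partial_rp(0)=K$ and $0\in\partial_rq(0)$. Therefore $E_1\subset K\setminus\{0\}\subset\{b>0\}$, and the origin does not belong to $\operatorname{co}E_1$.
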